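# Approximation Schemes for Finite-Horizon Optimal Control of Nonlinear Mean-Field SIS Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding when and where to treat an infectious disease is a nonconvex control problem with one state variable per population group. We show that for mean-field SIS dynamics with time-varying treatment, its global optimum can be approximated arbitrarily well on any contact network. In continuous time, we minimize infection cost plus linear or quadratic curing cost to within a factor $1+\epsilon$. The runtime is polynomial in the input length, $1/\epsilon$, and the product of the horizon with the largest total rate. This is a computational answer to an open problem of Nowzari, Preciado, and Pappas. In discrete time, we give a fully polynomial approximation scheme that allows births, deaths, migration, and random parameters observed along an explicit scenario tree. It assumes a monotonicity condition on the dynamics and a convexity condition on costs. By randomizing over plans, it also meets any number of budgets in expectation, up to a factor $1+\epsilon$. Both results come from a rounding theorem for a linear program that tracks only pairs of variables.

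## Introduction

Programs against tuberculosis or gonorrhea run for decades, and each year they must decide which groups to screen and treat. Wilder, Suen, and Tambe (2018) formalized this task in the MCF-SIS model, which combines susceptible-infected-susceptible (SIS) transmission with aging, birth, and death. Using continuous submodularity, they obtained a $(1-1/e)$-approximation for a maximization version of the problem. Their allocation is constant over time, and their analysis treats the susceptible counts as given coefficients, which makes the dynamics linear. The question behind their work remains: can one compute a plan that minimizes disease in the nonlinear model?

Control theory has the same question. Nowzari, Preciado, and Pappas (2016, Problem 14 of the arXiv version) list optimal control of an SIS network as open, even with linear costs. The difficulty is that interventions interact in two opposite ways. Along a chain of transmission they are substitutes, since either can break the chain. At two sources that infect the same people they are complements, since removing one source alone achieves little. The objective is therefore neither convex, submodular, nor supermodular in the treatment rates.

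We show that the problem is tractable nonetheless. The useful submodularity lies in how the dynamics depend on *prevalence*. The paper has four parts.

*First*, we give an algorithm, QUOTA (Quantile Optimization of Treatment Allocation), for circuits of monotone diminishing-returns gates and multiplicative controls, where each cost is convex in the logarithm of its control. QUOTA solves a linear program over local distributions and rounds it with a single random number. Its only loss comes from discretization (Theorem 1).

*Second*, we obtain a $(1+\epsilon)$-approximation to the best adaptive plan in nonlinear MCF-SIS, on an explicit scenario tree and under the monotonicity and cost conditions of the next section (Theorem 2). If spending is priced in the objective, the output is one plan. If spending is budgeted, the output is a lottery over plans.

*Third*, we solve the problem of Nowzari et al. to within $1+\epsilon$ on every weighted directed network, above or below the epidemic threshold (Theorem 3). The runtime is polynomial in the input length, $1/\epsilon$, and the horizon times the largest total rate. To our knowledge, no such guarantee was known.

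*Fourth*, we show that three features of the discrete formulation are needed. Unless P = NP, there is no fully polynomial scheme if a budget must be met without randomization, if the allocation must be constant, or if it cannot respond to the parameters (Theorem 4).

## MCF-SIS: the nonlinear planning problem

There are $n$ groups. As in Wilder et al., the group sizes $N_j>0$ do not depend on treatment. Let $x_j$ be the infected fraction of group $j$. With primes denoting the next period, their update is

$$\lambda_j=(1-\mu_j)\sum_k\beta_{jk}x_k,\qquad y_j=(1-x_j)\lambda_j+(1-\nu_j)(1-d_j)x_j,\qquad x_i'=\frac{\sum_jM_{ji}N_jy_j+\tilde I_i}{N_i'}.\tag{1}$$

Here $\beta\ge0$ describes contacts, $M\ge 0$ movement, and $\tilde I\ge0$ infected arrivals. The death rates are $\mu_j,d_j\in[0,1]$, and the clearance rate $\nu_j$ is the decision. We keep the factor $1-x_j$ throughout. All data are rational.

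**Uncertainty:** The input lists a finite scenario tree, whose nodes are histories of observed parameters. Each node carries group sizes, and each edge carries a probability and values of $(\beta,M,\tilde I,\mu,d)$. Prevalence at the root is known. Deterministic, time-varying parameters correspond to a path.

**Interventions:** A *plan* chooses $\nu^h\in[L^h,U^h]\subseteq[0,1]^n$ at each non-leaf node $h$, before the outgoing edge is drawn. The *status quo* is $\nu=L$. A rate is *adjustable* if $L_j^h<U_j^h$. A *lottery* is a finitely supported distribution over plans.

**Regularity:** We assume given numbers $Q_j^h\in[U_j^h,1]$, with $Q_j^h>U_j^h$ for adjustable rates, such that under the status quo $x\le1$ at every node and

$$\lambda_j\le(1-Q_j^h)(1-d_j)\quad\text{on every edge leaving }h.\tag{2}$$

This monotonicity condition says that, even at the highest treatment rate, an infected person is at least as likely as a susceptible person to be infected next period. It involves only the status quo trajectory.

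**Costs:** A cost $C(\nu)\ge0$ of an adjustable rate is *admissible* if it is nondecreasing in $\nu$ and convex as a function of $\log(Q-\nu)$. For example, if spending $s$ yields the saturating response $\nu=Q-(Q-L)e^{-s/w}$, then $s$ is an admissible cost. Costs linear in $\nu$ are treated in Corollary 1. Throughout, we assume that costs can be evaluated at rational points to relative error $\eta$ in time polynomial in the bit lengths and $1/\eta$.

**Optimization formulation:** A *criterion* is a nonnegative linear combination of the prevalences $x_j^h$, plus a sum of admissible costs. Examples are expected person-years of disease, disease in one group, spending at one node, and disease plus priced spending. Given criteria $J_0,\dots,J_m$ and budgets $K_1,\dots,K_m$, let

$$\mathrm{OPT}=\inf\{\mathbb E J_0:\ \mathbb EJ_r\le K_r,\ r=1,\dots,m\},\tag{3}$$

where the infimum is over lotteries. We assume that (3) is feasible. Note that OPT is at most the value of every feasible single plan.

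## Algorithmic approach

We work with an abstraction of (1). A function $f$ on $\mathbb R_+^2$ is *DR-submodular* if $f(z+se_i)-f(z)$ is coordinatewise nonincreasing in $z$, for all $s\ge0$ and $i=1,2$. A continuous DR-submodular function is submodular and concave in each coordinate.

A *spread function* is a continuous, nonnegative, nondecreasing, DR-submodular function. We will use affine functions with nonnegative coefficients, and

$$\sigma_a(x,\lambda)=a-(1-x)^+(a-\lambda)^+,\qquad a\ge0.$$

Each coordinate increment of $\sigma_a$ is a product of two nonnegative, nonincreasing factors, so $\sigma_a$ is a spread function.

A *spread circuit* is a directed acyclic graph of gates. Each gate $v$ has a value $x_v$ and is of one of three types:

- A *constant* has a rational value $x_v\ge0$.
- A *spread gate* has value $x_v=f_v(x_{v_1},x_{v_2})$, where $f_v$ is a spread function computable exactly on rationals in polynomial time.
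- A *control gate* has value $x_v=\theta_vx_{v_1}$, where the plan chooses $\theta_v\in[\ell_v,u_v]$, and $0<\ell_v\le u_v$ are rational.

A gate may feed many others, but each control gate has its own variable. A criterion is now

$$J_r(\theta)=\sum_vc_{rv}x_v(\theta)+\sum_{v\text{ control}}\phi_{rv}(\theta_v).$$

Here $c_{rv}\ge0$, and each $\phi_{rv}$ is admissible: nonnegative, nonincreasing, and convex in $\log\theta_v$. Problem (3) is defined as before.

**Lemma 1.** *Let $f$ be a spread function. (i) If $s\ge1$, then $f(sz)\le sf(z)$. (ii) If $g:\mathbb R_+\to\mathbb R$ is continuous, nondecreasing, and concave, then $g\circ f$ is nondecreasing and DR-submodular.*

*Proof.* For any vector $b\ge0$, the increment $f(z+b)-f(z)$ is a sum of two coordinate increments, so it is nonincreasing in $z$. Hence $s\mapsto f(sz)$ is concave. It is nonnegative at zero, which gives (i).

For (ii), take $z\le z'$, and let $\Delta\ge\Delta'\ge0$ be the increments of $f$ at these points along the same coordinate step. Then

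$$g(f(z)+\Delta)-g(f(z))\ge g(f(z)+\Delta')-g(f(z))\ge g(f(z')+\Delta')-g(f(z')).\qquad\square$$

All random variables below take finitely many values. For nonnegative $X,Y$, write $X\preceq Y$ if $\mathbb Eg(X)\le\mathbb Eg(Y)$ for every $g$ as in Lemma 1. This is the *increasing concave order*. It is transitive, is preserved by positive scaling, follows from $X\le Y$, and implies $\mathbb EX\le\mathbb EY$.

Let $\omega$ be uniform on $[0,1)$. A random variable is *sorted* if it is a nondecreasing, right-continuous step function of $\omega$. The quantile function $X^*$ is the unique sorted variable with the law of $X$. We use two classical results; see also Müller and Stoyan (2002).

**Fact A (Strassen 1965).** *If $X\preceq Y$, there is a coupling of $X$ and $Y$ with $\mathbb E[X\mid Y]\le Y$.*

**Fact B (Lorentz 1953; Tchen 1980).** *If $F$ is continuous and submodular, then $\mathbb EF(X_1^*,X_2^*)\le\mathbb EF(X_1,X_2)$ for every random pair $(X_1,X_2)$.*

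The algorithm will make all gate values sorted at once. The next lemma shows that this is harmless at spread gates. It is a version of known comparisons in the directionally convex order (Müller and Stoyan 2002).

**Lemma 2.** *Let $X_1,X_2$ be sorted, and let $(Y_1,Y_2)$ be any random pair with $X_i\preceq Y_i$. Then $f(X_1,X_2)\preceq f(Y_1,Y_2)$ for every spread function $f$.*

*Proof.* Given $(Y_1,Y_2)$, draw $X_1'$ and $X_2'$ independently, using the conditional laws from Fact A. Then $X_i'$ has the law of $X_i$, and $\mathbb E[X_i'\mid Y_1,Y_2]\le Y_i$. By Lemma 1, $F=g\circ f$ is submodular, nondecreasing, and concave in each coordinate. Therefore

$$\mathbb EF(X_1,X_2)\le\mathbb EF(X_1',X_2')\le\mathbb EF(Y_1,Y_2).$$

The first inequality is Fact B. The second is conditional Jensen, one coordinate at a time, followed by monotonicity. $\square$

At a control gate we must choose a new control that keeps the output sorted, respects the bounds, and costs no more.

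**Lemma 3.** *Let $X$ be sorted. Let $(Y,\Theta)$ be a random pair with $X\preceq Y$ and $\Theta\in[\ell,u]$, where $\ell>0$. There is a step function $\theta:[0,1)\to[\ell,u]$ such that $\theta X$ is sorted, $\theta X\preceq\Theta Y$, and $\mathbb E\phi(\theta)\le\mathbb E\phi(\Theta)$ for every admissible $\phi$.*

*Proof.* Use Fact A to draw $X'$ given $Y$, conditionally independently of $\Theta$. Then $X'$ has the law of $X$, and $\mathbb E[X'\mid Y,\Theta]\le Y$. Conditional Jensen gives $\Theta X'\preceq\Theta Y$.

Put $Z=(\Theta X')^*$. Taking quantiles in $\ell X'\le\Theta X'\le uX'$ gives $\ell X\le Z\le uX$. Define $\theta=Z/X$ where $X>0$, and $\theta=u$ elsewhere. Then $\theta\in[\ell,u]$ and $\theta X=Z$, which proves the first two claims.

For the cost, the events $X=0$ and $X'=0$ have equal probability, and $\phi(u)$ is the minimum of $\phi$. So it suffices to compare expectations conditional on $X>0$ and on $X'>0$. Under this conditioning, $(\log X,\log Z)$ is the sorted coupling of the marginals of $(\log X',\log(\Theta X'))$.

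Let $\psi(s)=\phi(e^s)$. Only finitely many of its values matter, so by linear interpolation and extension we may take $\psi$ to be convex on all of $\mathbb R$. Then $(s,t)\mapsto\psi(t-s)$ is submodular, and Fact B gives

$$\mathbb E[\phi(\theta)\mid X>0]=\mathbb E[\psi(\log Z-\log X)\mid X>0]\le\mathbb E[\psi(\log\Theta)\mid X'>0].\qquad\square$$

The function $\theta$ does not depend on $\phi$. This is why any number of budgets can be preserved together.

## The QUOTA algorithm

Let $k(v)$ be the depth of gate $v$, with constants at depth 1, and let $D$ be the largest depth. We may assume that $1/\epsilon$ is a positive integer. Put $\kappa=1+\epsilon/(6D)$, and write $\lceil z\rceil_\kappa$ for the least element of $\{0\}\cup\{\kappa^j:j\in\mathbb Z\}$ that is at least $z$. Discretize the controls by

$$A_v=\{u_v\kappa^{-j}:j=0,1,\dots\}\cap[\ell_v,u_v].$$

Let $\hat\phi_{rv}$ be rational estimates with $\phi_{rv}\le\hat\phi_{rv}\le\kappa\phi_{rv}$.

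**Linear program:** Each gate has a rounded output $Y_v$, with a finite set $\Gamma_v$ of possible values. We define these in topological order.

- For a constant, $Y_v=\lceil x_v\rceil_\kappa$.
- For a spread gate, the program chooses a joint law $\pi_v$ of $(Y_{v_1},Y_{v_2})$ on $\Gamma_{v_1}\times\Gamma_{v_2}$, and $Y_v=\lceil f_v(Y_{v_1},Y_{v_2})\rceil_\kappa$.
- For a control gate, it chooses a joint law $\pi_v$ of $(Y_{v_1},\Theta_v)$ on $\Gamma_{v_1}\times A_v$, and $Y_v=\lceil\Theta_vY_{v_1}\rceil_\kappa$.

The family $\pi$ is *consistent* if each input marginal of each $\pi_v$ equals the output law of the gate supplying that input. These constraints are linear. They do not require a joint law for the whole circuit. The program is

$$\min\ \hat J_0(\pi)\quad\text{subject to}\quad\pi\text{ consistent},\qquad\hat J_r(\pi)\le\kappa^{2D}K_r\quad(r=1,\dots,m),\tag{4}$$

where $\hat J_r(\pi)=\sum_vc_{rv}\mathbb EY_v+\sum_{v\text{ control}}\mathbb E\hat\phi_{rv}(\Theta_v)$.

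**Lemma 4.** *For every lottery there is a consistent $\pi$ with $\hat J_r(\pi)\le\kappa^{2D}\,\mathbb EJ_r$ for all $r$.*

*Proof.* Round each control up to $A_v$. This multiplies it by at most $\kappa$ and raises no cost. Evaluate the circuit, applying $\lceil\cdot\rceil_\kappa$ after each gate. By induction and Lemma 1(i), the result at $v$ is at most $\kappa^{2k(v)}x_v$. Take $\pi_v$ to be the law of the rounded inputs of $v$ under the lottery. $\square$

**Rounding:** Algorithm 1 converts $\pi$ into a lottery in one pass. The variables $X_v$ and $\theta_v$ are stored as step functions of $\omega$.

**Algorithm 1** QUOTA

```
 1: function QUOTA(circuit, criteria, budgets, ε)
 2:     π ← an optimal vertex of program (4)
 3:     for each gate v, in topological order do
 4:         if v is a constant:      X_v ← ⌈x_v⌉_κ
 5:         if v is a spread gate:   X_v ← ⌈f_v(X_v1, X_v2)⌉_κ
 6:         if v is a control gate:
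 7:             θ_v ← REARRANGE(X_v1, κ^(k(v)−1)·Y_v1, Θ_v)   // joint law from π_v
 8:             X_v ← ⌈θ_v·X_v1⌉_κ
 9:     return the lottery θ(ω), with ω uniform on [0,1)
10: function REARRANGE(X, Y, Θ)
11:     couple a copy X' of X with (Y, Θ) so that E[X' | Y, Θ] ≤ Y
12:     Z ← (Θ·X')*
13:     return Z/X where X > 0, and u elsewhere
```

Define the score $W_r(\omega)=\sum_vc_{rv}X_v(\omega)+\sum_{v\text{ control}}\hat\phi_{rv}(\theta_v(\omega))$.

**Lemma 5.** *For all $r$, we have $J_r(\theta(\omega))\le W_r(\omega)$ at every $\omega$, and $\mathbb EW_r\le\kappa^D\hat J_r(\pi)$.*

*Proof.* All gates are monotone and all rounding is upward, so $x_v(\theta(\omega))\le X_v(\omega)$. This gives the first claim.

For the second, we prove by induction that $X_v$ is sorted and $X_v\preceq\kappa^{k(v)}Y_v$. This is immediate for constants. Write $k=k(v)$. At a spread gate, $X_v$ is a nondecreasing function of sorted variables, so it is sorted. Lemmas 2 and 1(i) give

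$$X_v\le\kappa f_v(X_{v_1},X_{v_2})\preceq\kappa f_v(\kappa^{k-1}Y_{v_1},\kappa^{k-1}Y_{v_2})\le\kappa^kY_v.$$

At a control gate, Lemma 3 shows that $X_v$ is sorted and that

$$X_v\le\kappa\theta_vX_{v_1}\preceq\kappa^k\Theta_vY_{v_1}\le\kappa^kY_v.$$

In both cases, consistency lets us apply the induction hypothesis to the input marginals of $\pi_v$.

It follows that $\mathbb EX_v\le\kappa^D\mathbb EY_v$. Lemma 3 also gives $\mathbb E\hat\phi_{rv}(\theta_v)\le\kappa\,\mathbb E\phi_{rv}(\theta_v)\le\kappa\,\mathbb E\hat\phi_{rv}(\Theta_v)$. Summing over gates completes the proof. $\square$

**Theorem 1.** *Consider a feasible instance of (3) on a spread circuit with admissible costs, and let $0<\epsilon\le1$. In time polynomial in the input length and $1/\epsilon$, QUOTA outputs a lottery with*

$$\mathbb EJ_0\le(1+\epsilon)\,\mathrm{OPT},\qquad\mathbb EJ_r\le(1+\epsilon)K_r\quad(r=1,\dots,m).$$

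*If $m=0$, it yields a single plan with $J_0\le(1+\epsilon)\mathrm{OPT}$. If $m=1$, then for any $\alpha\in(0,1)$ it yields a single plan with $J_0\le(1+\epsilon)\mathrm{OPT}/\alpha$ and $J_1\le(1+\epsilon)K_1/(1-\alpha)$.*

*Proof.* By Lemma 4, program (4) is feasible and has value at most $\kappa^{2D}\mathrm{OPT}$. Lemma 5 then gives the stated bounds for $\mathbb EW_r$, and hence for $\mathbb EJ_r$, because $\kappa^{3D}\le e^{\epsilon/2}\le1+\epsilon$.

For $m=0$, choose $\omega$ to minimize $W_0$. For $m=1$, choose it to minimize $\alpha W_0/\mathbb EW_0+(1-\alpha)W_1/\mathbb EW_1$, omitting any term whose mean is zero. This minimum is at most 1.

It remains to bound the runtime. Choose $B\ge2$, of polynomial bit length, such that every constant, every $\ell_v$ and $u_v$, and every $f_v(b)$ with $b\in\{0,1\}^2$ is zero or lies in $[1/B,B]$. Suppose the nonzero coordinates of $z$ lie in $[1/s,s]$, and let $b$ be the indicator of its support. Monotonicity and Lemma 1(i) give $f_v(b)/s\le f_v(z)\le sf_v(b)$.

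By induction, the nonzero elements of $\Gamma_v$ and the nonzero values of $X_v$ lie in $[(2B)^{-k(v)},(2B)^{k(v)}]$. This range contains $O(D^2\epsilon^{-1}\log B)$ grid points, each of polynomial bit length. The same bound holds for $|A_v|$, so (4) has polynomial size.

A spread gate creates no new breakpoints in $\omega$. A control gate creates at most one for each pair consisting of a value of $X_{v_1}$ and an element of $A_v$. Thus the lottery has polynomial support.

Finally, line 11 is a linear feasibility problem in the joint probabilities. Its coefficient matrix is built from grid values, and probabilities computed earlier appear only on the right-hand side. Take a vertex solution. By Cramer's rule, each call multiplies the common denominator of all probabilities by an integer whose length is bounded by a fixed polynomial. Bit lengths therefore grow only additively over the calls. $\square$

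By Lemma 4, the value of (4) divided by $\kappa^{2D}$ is a lower bound on OPT. Each run thus certifies its own solution.

## Stochastic optimization

We now return to MCF-SIS. Since a gate may feed many others, an entire scenario tree fits in one circuit.

**Theorem 2.** *All guarantees of Theorem 1 hold for feasible instances of (3) in the nonlinear model (1), on an explicit scenario tree, under regularity and with admissible costs.*

*Proof.* At each non-leaf node and for each group, create a gate $z_j=(Q_j-\nu_j)x_j$. If the rate is adjustable, this is a control gate with $\theta=Q_j-\nu_j\in[Q_j-U_j,\,Q_j-L_j]$, and the two definitions of admissibility agree. Otherwise it is an affine gate. All outgoing edges share this gate, so the decision cannot depend on which edge is drawn.

On each outgoing edge, compute $\lambda_j$ by affine gates. Put $a_j=(1-Q_j)(1-d_j)$ and

$$y_j=\sigma_{a_j}(x_j,\lambda_j)+(1-d_j)z_j.$$

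Then compute $x'$ from $y$ by affine gates. This uses $O(n^2)$ gates per edge.

When $x_j\le1$ and $\lambda_j\le a_j$, we have $\sigma_{a_j}(x_j,\lambda_j)=(1-x_j)\lambda_j+a_jx_j$, so $y_j$ agrees with (1). By regularity and induction along the tree, these inequalities hold in the circuit under the status quo. Every gate value is nondecreasing in $\theta$, and the status quo has the largest $\theta$. Hence they hold under every plan. The circuit computes (1) exactly, and Theorem 1 applies. $\square$

The construction also covers prevention. A decision to multiply $\beta_{jk}$ by a factor in $[\ell,1]$, with $\ell>0$ and admissible cost, is one more control gate applied to $x_k$.

Wilder et al. use the budget $\|\nu-L\|_1\le K$. This cost is not admissible, but it is close to one that is.

**Corollary 1.** *In a regular instance, let $\tau\in(0,1)$ be the largest value of $(U-L)/(Q-L)$ over adjustable rates, and let $\rho=-\log(1-\tau)/\tau$. In time polynomial in the input length and $1/\epsilon$, one can compute a lottery with $\mathbb E\|\nu^h-L^h\|_1\le(1+\epsilon)\rho K$ at every node. Its expected disease burden is at most $1+\epsilon$ times that of any plan satisfying $\|\nu^h-L^h\|_1\le K$ at every node.*

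*Proof.* The cost $C(\nu)=(Q-L)\log\frac{Q-L}{Q-\nu}$ is admissible. Since $s\le-\log(1-s)\le\rho s$ on $[0,\tau]$, it satisfies $\nu-L\le C(\nu)\le\rho(\nu-L)$. Apply Theorem 2 with budget $\rho K$ on the sum of these costs at each node. $\square$

Their tuberculosis instance has $L\le0.13$, $U=1.05L$, and $d=0.544$. If the annual infection risk $\lambda_j$ stays below $0.09$, then $Q=0.8$ satisfies (2), and $\rho<1.005$.

## Continuous-time control

Consider the network SIS equations

$$\dot p_i=(1-p_i)(\beta p)_i-\delta_i(t)p_i,\qquad p(0)\in[0,1]^n,$$

with $\beta\ge0$ and measurable curing rates $\delta_i(t)\in[\delta_i^-,\delta_i^+]\subset\mathbb R_+$. The objective is

$$J(\delta)=\int_0^T\sum_i\big(c_ip_i+w_i\delta_i+w_i'\delta_i^2\big)\,dt,\qquad c,w,w'\ge0.$$

The problem of Nowzari et al. is the case $w'=0$. Let $R=\max_i(\delta_i^++\sum_j\beta_{ij})$, which we may assume is positive.

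**Theorem 3.** *For rational data and $0<\epsilon\le1$, one can compute a deterministic, piecewise constant control that respects the rate bounds and has $J\le(1+\epsilon)\inf J$. The runtime is polynomial in the input length, $RT$, and $1/\epsilon$.*

The usual Grönwall estimate for time discretization would need exponentially many steps in $RT$. We avoid this by measuring relative error, in which the dynamics do not amplify perturbations.

*Proof.* Let $\gamma=\epsilon/18$ and $t_0=\gamma/R$. Nodes that the initial infection cannot reach stay at zero. We give them the rate $\delta_i^-$ and delete them. Since $\beta p-Rp\le\dot p\le\beta p$, comparison with linear cooperative systems gives

$$e^{-Rs}e^{\beta s}p(t)\le p(t+s)\le e^{\beta s}p(t)\qquad(s\ge0).\tag{5}$$

On $[0,t_0]$, any two trajectories therefore agree within a factor $e^\gamma$. Using $\delta^-$ there costs at most $e^\gamma$ times as much as any other control on that interval. This settles the case $T\le t_0$, so assume $T>t_0$.

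*Step 1: relative growth rates are bounded.* For $t\in[t_0,T]$, inequality (5) gives $p(t)\ge e^{-RT}e^{\beta t_0}p(0)$. Keeping one shortest-path term of the exponential series shows that $p_i(t)\ge2^{-k_0}$ for all $i$, where $k_0$ is a positive integer polynomial in the input length, $RT$, and $\log(1/\gamma)$.

Fix such a $t$, and put $z=p(t-t_0)$ and $q=e^{\beta t_0}z$. Then $p(t)\le q\le2p(t)$ by (5). Since $t_0^k(\beta^kz)_i\le\gamma^k\le2^{-k}$, splitting the following series at $k_0$ gives

$$t_0(\beta q)_i=\sum_{k\ge1}k\,\frac{t_0^k(\beta^kz)_i}{k!}\le k_0q_i+2^{-k_0}\le(k_0+1)q_i.$$

Hence $\beta p\le\Lambda p$ on $[t_0,T]$ under every control, where $\Lambda=2(k_0+1)/t_0\ge R$.

Write $\frac{d}{dt}\log p_i=G_i-\delta_i$, where $G_i=(\beta p)_i/p_i-(\beta p)_i\in[0,\Lambda]$. Then $|\dot p_i|\le\Lambda p_i$. Differentiating the two terms of $G_i$ gives $|\dot G_i|\le2\Lambda^2+\Lambda R\le3\Lambda^2$ almost everywhere.

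*Step 2: a circuit tracks the trajectory.* Divide $[t_0,T]$ into $\lceil3\Lambda^2T^2/\gamma\rceil$ steps $[t_k,t_{k+1}]$ of equal length $\Delta$. Then $3\Lambda^2T\Delta\le\gamma$, and $\Lambda\Delta\le\gamma$ because $\Lambda T\ge2$. Define

$$\Phi(x,\theta)_i=\theta_i\,\sigma_1\big(x_i,\Delta(\beta x)_i\big).$$

On a true trajectory, $\Phi(p,\theta)_i=\theta_ip_i(1+\Delta G_i)$.

For positive vectors, let $\operatorname{dist}(x,y)=\max_i|\log(x_i/y_i)|$. The map $\Phi(\cdot,\theta)$ is monotone and satisfies $\Phi(sx,\theta)\le s\Phi(x,\theta)$ for $s\ge1$. So it does not increase this distance, which is a standard observation (Lemmens and Nussbaum 2012).

Say that a sequence $(\theta^k)$ *matches* a control $\delta$ if

$$\Big|\log\theta_i^k+\int_{t_k}^{t_{k+1}}\delta_i\,dt\Big|\le\Lambda^2\Delta^2\quad\text{for all }i,k.$$

Step 1 gives

$$\Big|\int_{t_k}^{t_{k+1}}G_i\,dt-\Delta G_i(t_k)\Big|\le\tfrac32\Lambda^2\Delta^2,\qquad|\Delta G_i-\log(1+\Delta G_i)|\le\tfrac12\Lambda^2\Delta^2.$$

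For a matching sequence, it follows that $\operatorname{dist}\big(\Phi(p(t_k),\theta^k),\,p(t_{k+1})\big)\le3\Lambda^2\Delta^2$.

Compute a rational $x^0$ within distance $\gamma$ of $e^{\beta t_0}p(0)$, and hence within $2\gamma$ of $p(t_0)$. Set $x^{k+1}=\Phi(x^k,\theta^k)$. This is a spread circuit of polynomial size. The errors add, so $\operatorname{dist}(x^k,p(t_k))\le3\gamma$ for all $k$. During a step, $p$ moves by at most $\gamma$. Thus the infection cost on $[t_0,T]$ and $\Delta\sum_kc^\top x^k$ agree within a factor $e^{4\gamma}$.

*Step 3: the control costs correspond.* Choose rationals $\ell_i\le u_i$ that approximate $e^{-\Delta\delta_i^+}$ and $e^{-\Delta\delta_i^-}$ from above, within a factor $e^{\Lambda^2\Delta^2}$. For $\theta\in[\ell_i,u_i]$, define

$$\delta_i[\theta]=\max\{\delta_i^-,\,-\Delta^{-1}\log\theta\},\qquad\phi_i(\theta)=\Delta\big(w_i\delta_i[\theta]+w_i'\delta_i[\theta]^2\big).$$

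The cost $\phi_i$ is admissible. Let the circuit objective be $J_0=\Delta\sum_kc^\top x^k+\sum_{k,i}\phi_i(\theta_i^k)$.

Every circuit plan matches the feasible piecewise constant control $\delta_i[\theta_i^k]$, and the two have equal control cost. Conversely, let a control have average $\bar\delta_i^k$ on step $k$. It is matched by $\theta_i^k=\max\{\ell_i,e^{-\Delta\bar\delta_i^k}\}$. Since $\delta_i[\theta_i^k]\le\bar\delta_i^k$, Jensen's inequality shows that this plan has no greater control cost.

Each conversion therefore multiplies the objective on $[t_0,T]$ by at most $e^{4\gamma}$. Apply Theorem 1 with $m=0$ and accuracy $\gamma$, and use $\delta^-$ on $[0,t_0]$. The resulting control has $J\le e^{9\gamma}\inf J\le(1+\epsilon)\inf J$. $\square$

## Hardness of restricted plans

Wilder et al. ask for one constant allocation, chosen before the parameters are seen. Theorem 2 allows randomization, variation over time, and observation. None of these can be dropped in general.

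**Theorem 4.** *Unless P = NP, no algorithm polynomial in the input length and $1/\epsilon$ attains the $(1+\epsilon)$ guarantees in any of the following variants of (3), even for regular instances with admissible costs:*

*(a) There is one budget, and both the output and the benchmark are single plans.*

*(b) There are no budgets, and plans must use the same rates in every period.*

*(c) There are no budgets, and rates may depend on time but not on the scenario.*

*Proof.* Take $N_j=1$ and $\mu=d=L=0$, with time-varying parameters. In each period, a group is either *controlled*, with $Q=1$ and no exposure, or *passive*, with $U=Q=0$. To *expose* a passive group $j$ to a group $k$, set $\beta_{jk}=1$ and the rest of row $j$ to zero. This multiplies $1-x_j$ by $1-x_k$. Cohorts stay in place unless we say otherwise. All the instances below are regular.

(a) We reduce from deciding whether a graph $(V,E)$ has a clique of size $k$. Each vertex $i$ has a fully infected group, controlled in the first period only, with $\nu_i\in[0,\frac12]$. Its cost $z_i=4\nu_i^2$ is admissible, since $(1-e^s)^2$ is convex where $e^s\ge\frac12$. The budget is $\sum_iz_i\le k$.

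For each edge $ij$, and for each pair with $i=j$, expose a new uninfected group to $i,i,j,j$ in turn. Its final prevalence is $1-z_iz_j/16$. Weight these prevalences by 16 for edges and by 8 for the other pairs. The objective is then $16|E|+8|V|-q(z)$, where

$$q(z)=\sum_{ij\in E}z_iz_j+\tfrac12\sum_iz_i^2.$$

The function $q$ is nondecreasing, and it is convex along every direction $e_i-e_j$. Its feasible maximum is therefore attained at a 0/1 vector with $k$ ones. This maximum is $k^2/2$ if there is a $k$-clique, and at most $k^2/2-1$ otherwise.

Relaxing the budget by a factor $1+\epsilon$ raises the maximum by at most a factor $(1+\epsilon)^2$, by rescaling $z$. The objective is at most $8|V|^2$. Hence $\epsilon=1/(20|V|^2)$ distinguishes the two cases.

(b) We reduce from Max-Cut. Each vertex $i$ has a controlled group with $\nu_i\in[0,\frac14]$ and cost $w_i(\nu_i+\nu_i^2)$, charged once, where $w_i=\frac78\deg(i)$. This cost is admissible, since $2-3e^s+e^{2s}$ is convex where $e^s\ge\frac34$. Using $\tilde I$ to introduce fully infected cohorts and $M$ to move them, run the following trials one after another.

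- For each edge $ij$, a cohort spends one period in $i$ and one in $j$, and is then counted in a passive group. It contributes $(1-\nu_i)(1-\nu_j)$.
- For each vertex $i$, a cohort spends one period in $i$ and moves to a passive group. A new uninfected group is exposed to it twice and counted with weight $w_i$. It contributes $w_i(1-\nu_i^2)$.

With $y=4\nu\in[0,1]^V$, disease plus cost equals

$$\tfrac{11}4|E|-\tfrac1{32}\sum_{ij\in E}(y_i+y_j-2y_iy_j).$$

This function is multilinear, so its minimum is $\frac{11}{4}|E|-\frac1{32}\mathrm{maxcut}$. Accuracy $\epsilon=1/(100|E|)$ determines the size of a maximum cut.

(c) Let the scenario select one of the trials in (b) uniformly at random, and multiply the disease weights by the number of trials. Number the vertices, and let group $i$ be controlled and visited only in period $i$. Cohorts wait in passive groups at other times. The expected objective is the same polynomial as in (b). $\square$

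## Conclusion and additional related work

With time-varying treatment and under the stated conditions, nonlinear mean-field SIS control has a linear relaxation that is tight up to discretization. The results are theoretical. The polynomials are large, and we report no experiments. Scenario processes given only by a simulator, and models with latency or acquired immunity, are not covered.

The closest model is that of Wilder et al. (2018), whose guarantee concerns constant allocations with the susceptible counts held fixed. Preciado et al. (2014) optimize the decay rate of the linearized system by geometric programming. For nonlinear SIS networks, Khanafer and Başar (2014) study necessary conditions from the maximum principle. Mai, La, and Battou (2021) give convex relaxations for a steady-state problem, which are exact when infection costs are large enough. Watkins and Pappas (2018) use submodular minimization to choose one period's action against a fixed continuation policy. Talaei et al. (2026) treat a related nonconvex epidemic model by predictive control. Exact convex formulations for monotone systems (Rantzer and Bernhardsson 2014; Schmitt and Lygeros 2018) need convex dynamics when minimizing, or concave dynamics when maximizing. The saturation in SIS has the opposite curvature.

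Several ingredients of the proof come from other areas. Program (4) is the basic linear relaxation of valued constraint satisfaction, which is known to be tight when all constraints are submodular (Thapper and Živný 2012). That result does not apply here, since even the constraint $x_3\ge x_1+x_2$ is not closed under coordinatewise maximum. Rounding at a common quantile underlies the Lovász extension and its continuous version (Bach 2019). Lemma 3 is in the spirit of comonotone improvement in risk sharing (Landsberger and Meilijson 1994). The single-plan tradeoff in Theorem 1 has the form obtained for unbalanced cuts by Hayrapetyan et al. (2005). The new step is to carry the increasing concave order through the circuit, changing both the marginals and the controls at each gate.
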